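# A Short Convergence Proof for Federated Learning with Arbitrary Participation Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated learning (FL) over wireless links requires convergence guarantees that allow participation probabilities to vary across devices and rounds. Perazzone, Wang, Ji, and Chan state such a guarantee for non-convex losses as their main theorem. We show that the theorem is false as printed, because it omits a term coupling device sampling with data heterogeneity. We restore this term and give a short, self-contained proof under the same assumptions, with a larger range of step sizes and no loss in any other term. The proof centers each local gradient at the start of the round, after which one negative term absorbs the effects of both local training and random aggregation. No client drift lemma is needed. The printed inequality follows whenever the sampling variance is below an explicit threshold, and it can fail at 2.5 times that threshold. Linear speedup in the number of sampled devices remains valid.

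## I. Introduction

In federated learning (FL), devices train a shared model by running stochastic gradient descent (SGD) on their own data and sending the resulting updates to an aggregator. Over a wireless network, only some devices can transmit in each round, and the best choice changes with the channel. A scheduler therefore needs to know how participation probabilities affect convergence.

Perazzone, Wang, Ji, and Chan [1] study this question for *FedAvg* [2] with each update divided by its participation probability. Their main result, [1, Theorem 1], is a stationarity bound for smooth non-convex losses that does not assume bounded gradients. Its proof imports a lemma bounding client drift, which is the distance between the local and global models.

Our aim is a simpler proof. The statement cannot be proved exactly as printed, since two quadratic losses already violate it. We therefore prove it with one additional term, show that this term is necessary, and determine up to a constant factor when it can be dropped. The contributions are:

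1. We prove the corrected bound from one descent inequality and two second-moment estimates. There is no recursion over local steps and no drift inequality to solve. Selections within a round may be arbitrarily correlated.
2. We deduce the printed inequality, including its constants, when the sampling variance is small. We also recover linear speedup for the sampling schemes considered in [1].
3. We prove a lower bound that matches the additional term up to a constant factor, and we locate the invalid step in [1].

Section II reviews earlier proofs, and Section III describes the algorithm. Section IV gives the convergence bound and its consequences. Section V shows why the correction is needed. Both theorems are proved in the Appendix.

## II. Related Works

The non-convex analyses of heterogeneous *FedAvg* without bounded gradients that we know of estimate client drift separately. One approach unrolls a recursion over the local steps [3], [4], and the resulting lemma is used in [5] and [1]. Another bounds the accumulated drift in terms of itself and solves that inequality [6]. The analyses in [7], [8] build on [6]. In either case, the drift estimate is substituted into both the bias and the second moment of the global update, and the resulting multiples of the squared gradient norm are collected. The recent analysis [9], which covers uniform sampling under weaker assumptions on noise and heterogeneity, has the same structure.

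An error term coupling sampling and heterogeneity is well known, and we do not claim it as new. Jhunjhunwala et al. [8] isolate it for uniform sampling. Fraboni et al. [7] obtain it for aggregation weights with a prescribed covariance structure. Wang and Ji [10] obtain it for independent participation, where independence also permits larger step sizes than ours when participation is sparse. These are upper bounds, so they do not themselves refute [1].

The closest argument to ours is that of Zhou and Cong [11], for identical objectives and full participation. They retain the negative squared norms of the individual local gradients and use them to absorb the drift. To make this work with heterogeneous objectives and sampling, we first subtract from each local gradient its offset at the start of the round. The resulting direction is the corrected gradient of SVRG [12], versions of which drive SCAFFOLD [3] and FedLin [13]. Here it appears only in the proof. We group the offset with the noise, a view of heterogeneity also taken in [14]. The simplification comes from combining these ideas so that a single quantity controls both drift and aggregation.

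## III. Problem Formulation

There are $N$ devices with differentiable, possibly non-convex losses $f_n:\mathbb R^d\to\mathbb R$. The goal is to minimize
$$
f(x)=\frac1N\sum_{n=1}^N f_n(x).
$$
Let $I_n^t\in\{0,1\}$ indicate whether device $n$ is selected in round $t$, and let $q_n^t=\Pr\{I_n^t=1\}\ge q_{\min}>0$. We write $g_n$ for a stochastic gradient of $f_n$.

> **Algorithm 1** (*FedAvg* with inverse-probability weights [1]).
> The inputs are $\gamma>0$, $x_0$, $K$, $T$, and $\{q_n^t\}$. For $t=0,\dots,T-1$:
>
> 1. Draw $(I_1^t,\dots,I_N^t)$.
> 2. For each $n$, set $y_{t,0}^n=x_t$ and $y_{t,i+1}^n=y_{t,i}^n-\gamma g_n(y_{t,i}^n)$ for $0\le i<K$.
> 3. Set $x_{t+1}=x_t+\frac1N\sum_{n}\frac{I_n^t}{q_n^t}(y_{t,K}^n-x_t)$.

The inputs are treated as fixed. Local runs are defined for all devices, although only the selected ones need to be computed. Participation is measured by
$$
Q_t=\frac1N\sum_{n=1}^N\frac1{q_n^t}\in\Big[1,\frac1{q_{\min}}\Big],\qquad Q=\frac1T\sum_{t=0}^{T-1}Q_t .
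$$
Stationarity and progress are measured by
$$
G=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x_t)\|^2,\qquad D=\frac{2\big(f(x_0)-\mathbb E f(x_T)\big)}{\gamma KT}.
$$

## IV. Convergence Analysis

We use the probabilistic model of [1]. Let $\mathbb E_t$ denote expectation given everything before round $t$. The selection vector of a round is independent of earlier rounds and of the SGD noise, but its coordinates may have any joint law. As in the proof in [1], given the past, the gradient errors of a round are independent across devices and form martingale differences along each local run. The following hold for all $n,x,y$, with $L,\nu,\epsilon>0$.

**Assumption 1** (Smoothness). $\|\nabla f_n(x)-\nabla f_n(y)\|\le L\|x-y\|$.

**Assumption 2** (Unbiasedness). $\mathbb E[g_n(y)\mid y]=\nabla f_n(y)$.

**Assumption 3** (Noise). $\mathbb E[\|g_n(y)-\nabla f_n(y)\|^2\mid y]\le\nu^2$.

**Assumption 4** (Heterogeneity). $\|\nabla f_n(y)-\nabla f(y)\|^2\le\epsilon^2$.

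In this notation, [1, Theorem 1] asserts that $\gamma\le q_{\min}/(8LK)$ implies
$$
cG\le D+R,\qquad R:=5\gamma^2KL^2(\nu^2+6K\epsilon^2)+\frac{2L\gamma\nu^2Q}{N}. \tag{1}
$$
Here $c$ is a constant, which the proof in [1] takes in $(0,\,1-30\gamma^2K^2L^2)$.

The quantity missing from (1) is the sampling variance of the gradient offsets,
$$
S_t=\mathbb E_t\Big\|\frac1N\sum_{n=1}^N\frac{I_n^t}{q_n^t}\big(\nabla f_n(x_t)-\nabla f(x_t)\big)\Big\|^2,\qquad S=\frac1T\sum_{t=0}^{T-1}\mathbb E S_t .
$$

**Theorem 1.** *Suppose Assumptions 1–4 hold and $\gamma\le1/(3LKQ_t)$ for all $t$, as is the case whenever $\gamma\le q_{\min}/(8LK)$. Then*
$$
G\le D+\gamma^2(K-1)L^2(\nu^2+K\epsilon^2)+\frac{2L\gamma\nu^2Q}{N}+2L\gamma K S. \tag{2}
$$

*Proof.* See Appendix A. The descent inequality contributes $-P$, where $P$ is the mean squared norm of the centered local gradients. Local training contributes at most $P/9$ and aggregation at most $2P/3$, apart from the error terms in (2). Hence $P$ can be discarded without ever being estimated. ∎

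The first three terms of (2) correspond to those of (1), with $c=1$ and a smaller drift term. The fourth can sometimes be absorbed, which gives the printed statement exactly.

**Corollary 1.** *Under the hypotheses of Theorem 1, if $S\le14L\gamma K\epsilon^2$, then (1) holds for every $c\in(0,1]$. In particular, it holds under full participation, and under any sampling law when the local losses are identical.*

*Proof.* The second and fourth terms of (2) sum to at most $\gamma^2KL^2(\nu^2+29K\epsilon^2)$, and $cG\le G$. In both special cases $S=0$. ∎

In general, $S$ is controlled by the same participation statistic $Q$ as the noise.

**Corollary 2.** *Set $\kappa=2$ if $\operatorname{Cov}(I_n^t,I_{n'}^t)\le0$ for all $t$ and $n\ne n'$, and $\kappa=N$ otherwise. Under the hypotheses of Theorem 1,*
$$
G\le D+\gamma^2(K-1)L^2(\nu^2+K\epsilon^2)+\frac{2L\gamma}{N}\big(\nu^2Q+\kappa K\epsilon^2(Q-1)\big). \tag{3}
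$$

*Proof.* Let $C$ be the covariance matrix of the weights $w_n=I_n^t/q_n^t$, so that $\operatorname{tr}C=N(Q_t-1)$. The offsets $b_n=\nabla f_n(x_t)-\nabla f(x_t)$ sum to zero and $\mathbb Ew_n=1$. Therefore
$$
N^2S_t=\sum_{n,n'}C_{nn'}\langle b_n,b_{n'}\rangle\le\epsilon^2\sum_{n,n'}|C_{nn'}|.
$$
The last sum is at most $N\operatorname{tr}C$, since $2|C_{nn'}|\le C_{nn}+C_{n'n'}$. If the off-diagonal entries are non-positive, it equals $2\operatorname{tr}C-\operatorname{Var}(\sum_nw_n)\le2\operatorname{tr}C$. Thus $S\le\kappa\epsilon^2(Q-1)/N$. ∎

The case $\kappa=2$ includes independent participation and uniform sampling without replacement. It also includes the scheme used by the scheduler in [1], which makes $m$ draws with replacement from a distribution $(\omega_n)$. For that scheme and $n\neq n'$,
$$
\operatorname{Cov}(I_n^t,I_{n'}^t)=(1-\omega_n-\omega_{n'})^m-(1-\omega_n)^m(1-\omega_{n'})^m\le0 .
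$$
The error terms in (3) remain an increasing affine function of $Q$. The use of $Q$ in the scheduling objective of [1] is therefore still justified.

Now suppose that $f^*=\inf f$ is finite. Put $\Delta=f(x_0)-f^*$ and $D^*=2\Delta/(\gamma KT)$. Since $D^*\ge\max\{D,0\}$, inequality (3) gives
$$
cG\le D^*+R\qquad\text{with}\qquad c=\frac{\nu^2}{\nu^2+\kappa K\epsilon^2}. \tag{4}
$$
So the printed form is valid for every sampling law if $\mathbb Ef(x_T)$ is replaced by $f^*$ and $c$ may depend on the problem in this way. This $c$ does not depend on $\gamma$, $T$, or the values $q_n^t$.

**Corollary 3.** *Suppose Assumptions 1–4 hold and $f^*$ is finite. Let $M=Nq_{\min}$ and take the step size of [1], $\gamma=\min\big\{\frac{q_{\min}}{8LK},\frac{\sqrt M}{L\sqrt{TK}}\big\}$. Then*
$$
G\le\frac{2L\Delta+2\nu^2+2\kappa(1-q_{\min})K\epsilon^2}{\sqrt{TMK}}+\frac{16L\Delta}{q_{\min}T}+\frac{M(\nu^2+K\epsilon^2)}{T}.
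$$

*Proof.* In (3), use $D\le D^*$ together with $1/\gamma\le8LK/q_{\min}+L\sqrt{TK/M}$. In the remaining terms, use $L\gamma\le\sqrt{M/(TK)}$ and $Q\le1/q_{\min}$. ∎

Under full participation, the leading term in $T$ is $\mathcal O(1/\sqrt{TNK})$. For $m\le N$ uniform draws, we have $M=m$ without replacement and $M\ge N(1-e^{-m/N})\ge(1-e^{-1})m$ with replacement. In both cases the leading term is
$$
\mathcal O\Big(\frac{L\Delta+\nu^2}{\sqrt{TmK}}+\epsilon^2\sqrt{\frac K{Tm}}\Big).
$$
Linear speedup in $m$ is thus preserved. The heterogeneity contribution, however, does not have the factor $1/\sqrt K$ reported in [1].

## V. Necessity of the Sampling Term

We begin with a counterexample to (1) that can be checked by hand. Take $N=2$, $K=T=1$, $x_0=0$, and
$$
f_1(x)=\tfrac12x^2+x,\qquad f_2(x)=\tfrac12x^2-x .
$$
Use exact gradients and select one device uniformly at random. The assumptions hold with $L=\epsilon=1$ and $\nu=0.1$, and $\gamma=0.01$ is below $q_{\min}/(8LK)=1/16$. Since $x_1=\pm\gamma$,
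$$
G=0,\qquad D=-0.01,\qquad R=0.003205 .
$$
Inequality (1) then reads $0\le-0.006795$, whatever the value of $c$. Selecting the devices by independent fair coins gives $D=-0.005$, so (1) fails in that case too.

The invalid step in [1, Appendix A] is the estimate
$$
\mathbb E_t\Big\|\sum_n\frac{I_n^t}{q_n^t}z_n\Big\|^2\le\frac1{q_{\min}}\mathbb E_t\Big\|\sum_nz_n\Big\|^2,\qquad z_n=\sum_{i=0}^{K-1}\nabla f_n(y_{t,i}^n).
$$
It is obtained by enlarging the coefficients of the inner products $\langle z_n,z_{n'}\rangle$, but these may be negative. In the example with one selected device, $z_1=1$ and $z_2=-1$, so the left side is $4$ and the right side is $0$.

The same obstruction occurs for general sampling laws, horizons, and numbers of local steps.

**Theorem 2.** *Let $d=1$ and $f_n(x)=\frac L2x^2+b_nx$, where $\sum_nb_n=0$ and $|b_n|\le\epsilon$. Run Algorithm 1 from $x_0=0$ with exact gradients and $L\gamma K\le1/8$. For every sampling law, $D\le0$ and*
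$$
2G-D\ge\tfrac78L\gamma KS. \tag{5}
$$
*If the sampling law is the same in every round, then also $\liminf_{T\to\infty}G\ge\frac7{16}L\gamma KS$.*

*Proof.* See Appendix B. ∎

These instances satisfy Assumptions 1–4 for every $\nu>0$, and their $S$ does not depend on $\gamma$. Moreover, $S$ can be made positive whenever two weights in some round differ with positive probability: give those two devices the offsets $\pm\epsilon$ and all others zero.

Since $D\le0$, inequality (5) implies $G-D\ge\frac7{16}L\gamma KS$. Taking $\gamma$ and $\nu$ small shows that the coefficient $2$ in the last term of (2) cannot be lowered below $7/16$.

**Corollary 4.** *For the instances of Theorem 2, the following hold.*

1. *If $T=1$ and $S\ge35L\gamma K\epsilon^2$, then for all sufficiently small $\nu$, inequality (1) fails for every $c$.*
2. *Fix $c>0$ and a sampling law, common to all rounds, with $S>0$. If $\gamma$ and $\nu$ are sufficiently small, then (1) fails for all large $T$, even with $D^*$ in place of $D$.*

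*Proof.* Put $a=L\gamma K$. As $\nu\to0$, we have $R\to30a^2\epsilon^2$.

In the first case $G=0$, so (5) gives $D\le-\frac{245}8a^2\epsilon^2<-30a^2\epsilon^2$. Hence $D+R<0=cG$ for small $\nu$.

In the second case $D\le D^*=0$. For small $\gamma$ and $\nu$, we have $R<\frac7{16}caS\le\liminf_TcG$. ∎

The threshold in Corollary 1 is therefore optimal within a factor of $35/14=2.5$, and the constant in (4) cannot be made absolute.

## VI. Conclusion

Centering the local gradients reduces the convergence analysis of *FedAvg* with arbitrary participation probabilities to one descent inequality and two second-moment estimates. The result is the main bound of [1] with a necessary sampling term restored and a weaker step-size condition. Linear speedup in the number of sampled devices and the scheduling objective of [1] survive the correction. The conclusion in [1] that heterogeneity does not increase the cost of partial participation does not.

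## Appendix

**Preliminary (in)equalities.** We use the Cauchy–Schwarz inequality, including its consequence $\|\sum_{j=1}^kv_j\|^2\le k\sum_{j=1}^k\|v_j\|^2$, and the identity
$$
-2\langle h,p\rangle=-\|h\|^2-\|p\|^2+\|p-h\|^2. \tag{6}
$$
Assumption 1 gives the usual smoothness inequality
$$
f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac L2\|y-x\|^2. \tag{7}
$$
All expectations below are finite, because the gradients grow at most linearly, the weights are bounded, and the noise has finite variance.

### A. Proof of Theorem 1

Fix a round $t$. Write $\operatorname{avg}$ for the average over $1\le n\le N$ and $0\le i<K$, and put
$$
a=L\gamma K,\qquad w_n=I_n^t/q_n^t,\qquad h=\nabla f(x_t),\qquad b_n=\nabla f_n(x_t)-h .
$$
Split each stochastic gradient into a centered gradient, an offset, and noise:
$$
g_n(y_{t,i}^n)=p_{n,i}+b_n+\xi_{n,i},\qquad p_{n,i}:=\nabla f_n(y_{t,i}^n)-b_n .
$$
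Let $P=\operatorname{avg}\mathbb E_t\|p_{n,i}\|^2$. Under $\mathbb E_t$, the $\xi_{n,i}$ have mean zero, are pairwise orthogonal, and have second moments at most $\nu^2$. The weights are independent of the local runs, with $\mathbb E_tw_n=1$ and $\mathbb E_tw_n^2=1/q_n^t$.

*Descent.* The update is $x_{t+1}=x_t-\gamma Ku$, where $u=\operatorname{avg}w_ng_n(y_{t,i}^n)$. Since $\sum_nb_n=0$, we have $\mathbb E_tu=\operatorname{avg}\mathbb E_tp_{n,i}$. Apply (7), and then apply (6) to each $p_{n,i}$:
$$
\frac{2\big(\mathbb E_tf(x_{t+1})-f(x_t)\big)}{\gamma K}\le-\|h\|^2-P+\operatorname{avg}\mathbb E_t\|p_{n,i}-h\|^2+a\,\mathbb E_t\|u\|^2. \tag{8}
$$

*Local training.* We have $p_{n,i}-h=\nabla f_n(y_{t,i}^n)-\nabla f_n(x_t)$. By Assumptions 1 and 4 and the orthogonality of the noise,
$$
\begin{aligned}
\mathbb E_t\|p_{n,i}-h\|^2&\le L^2\gamma^2\,\mathbb E_t\Big\|\sum_{j<i}p_{n,j}+\sum_{j<i}(b_n+\xi_{n,j})\Big\|^2\\
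&\le2L^2\gamma^2\Big(i\sum_{j<K}\mathbb E_t\|p_{n,j}\|^2+i^2\epsilon^2+i\nu^2\Big).
\end{aligned}
$$
Using $i^2\le iK$ and $\frac1K\sum_{i<K}2i=K-1$, we obtain
$$
\operatorname{avg}\mathbb E_t\|p_{n,i}-h\|^2\le a^2P+\gamma^2(K-1)L^2(\nu^2+K\epsilon^2). \tag{9}
$$

*Aggregation.* Cauchy–Schwarz gives $\|\operatorname{avg}w_np_{n,i}\|^2\le(\operatorname{avg}w_n^2)(\operatorname{avg}\|p_{n,i}\|^2)$. By independence, the right side has conditional mean $Q_tP$. In $\mathbb E_t\|\operatorname{avg}w_n(b_n+\xi_{n,i})\|^2$, every cross term containing noise vanishes, by independence and orthogonality. Therefore
$$
\begin{aligned}
\mathbb E_t\|u\|^2&\le2\,\mathbb E_t\|\operatorname{avg}w_np_{n,i}\|^2+2\,\mathbb E_t\|\operatorname{avg}w_n(b_n+\xi_{n,i})\|^2\\
&\le2Q_tP+2S_t+\frac{2Q_t\nu^2}{NK}.
\end{aligned}\tag{10}
$$

Substitute (9) and (10) into (8). Since $a\le aQ_t\le1/3$, the coefficient of $P$ is $-1+a^2+2aQ_t<0$. Dropping that term leaves
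$$
\|\nabla f(x_t)\|^2\le\frac{2\big(f(x_t)-\mathbb E_tf(x_{t+1})\big)}{\gamma K}+\gamma^2(K-1)L^2(\nu^2+K\epsilon^2)+\frac{2L\gamma\nu^2Q_t}{N}+2aS_t .
$$
Taking expectations and averaging over $t$ proves (2). ∎

### B. Proof of Theorem 2

Put $a=L\gamma K$, $\rho=1-(1-\gamma L)^K$, and $h_t=\nabla f(x_t)=Lx_t$. Then
$$
a-\tfrac12a^2\le1-e^{-a}\le\rho\le a,
$$
so $\rho^2\ge a^2(1-a)\ge\frac78a^2$.

Each local step multiplies $\nabla f_n(y)=Ly+b_n$ by $1-\gamma L$. Hence $L(y_{t,K}^n-x_t)=-\rho(h_t+b_n)$, and
$$
h_{t+1}=(1-\rho\bar w_t)h_t-\rho\zeta_t,\qquad\bar w_t=\frac1N\sum_n\frac{I_n^t}{q_n^t},\qquad\zeta_t=\frac1N\sum_n\frac{I_n^t}{q_n^t}b_n .
$$
The pair $(\bar w_t,\zeta_t)$ is independent of $h_t$ and has mean $(1,0)$, and $\mathbb E\zeta_t^2=S_t$. Since $h_0=0$, induction gives $\mathbb Eh_t=0$. The cross term in $\mathbb Eh_{t+1}^2$ therefore vanishes. Using $\mathbb E(1-\rho\bar w_t)^2\ge1-2\rho\ge1-2a$, we get
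$$
\mathbb Eh_{t+1}^2\ge(1-2a)\,\mathbb Eh_t^2+\tfrac78a^2S_t. \tag{11}
$$

Summing over $t<T$ gives $\mathbb Eh_T^2+2aTG\ge\frac78a^2TS$. Since $f(x_t)=h_t^2/(2L)$, we have $D=-\mathbb Eh_T^2/(aT)\le0$. Dividing by $aT$ proves (5).

If the sampling law does not depend on $t$, then $S_t=S$, and (11) gives $\mathbb Eh_t^2\ge\frac7{16}aS\big(1-(1-2a)^t\big)$ by induction. Averaging over $t<T$ and letting $T\to\infty$ proves the last claim. ∎
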